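# Minimax rates for the latent factors of semiparametric panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study panels driven by observable and latent factors whose loadings are unknown, individual-specific functions of $q$ time-varying covariates. The mean-square rate known for localized principal components in this model is at best $\min(N,T)^{-2/(q+2)}$. For stationary and cross-sectionally independent covariates, we estimate the latent factors at the rate $1/N+1/T$, on average and at each date, for every $q$ and without smoothness conditions. We then allow common shocks, trends and breaks in the covariates. With $\beta$-Hölder loadings and bounded factors, principal components with balancing weights attain $1/N+1/T+T^{-2\beta/q}$ without knowledge of $\beta$, up to a logarithmic factor when $2\beta=q$. Lower bounds show that both rates are minimax optimal in the presence of observable factors.

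*Keywords:* latent factors; functional loadings; principal components; balancing weights; minimax rates

*JEL classification:* C14, C33, C38

## 1. Introduction

Principal component analysis (PCA) recovers the latent factors of a panel of $N$ individuals and $T$ dates with mean-square error $O_P(1/N+1/T)$, provided the loadings are constant (Bai and Ng, 2002). In economics and finance, however, exposures move with observed characteristics. It is natural to ask how much accuracy is lost when the form of this dependence is unknown.

Much of the literature uses one loading map for all individuals, so that the cross-section can be pooled (Connor et al., 2012; Fan et al., 2016; Chen et al., 2021). Pelger and Xiong (2022) allow individual maps of a common state variable. Chen (2022) allows individual maps that are linear in $K$ functions of individual covariates, and obtains the rate $(1/N+K/T)\ln N$ under restricted strong convexity. Once the usual approximation error $K^{-2\beta/q}$ is added, such a bound cannot fall below $T^{-2\beta/(2\beta+q)}$.

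The closest work is that of Fermanian and Thelot (FT hereafter). They combine observable and latent factors with individual nonparametric maps of individual covariates. Their Theorem 1 shows that a PCA localized with bandwidth $h$ has squared error of order

$$v_{N,T}=\frac{\ln^2N}{Nh^{2q}}+\frac1{Th^{4q(1-1/\nu)}}+h^4+\theta_{N,T}^2,$$

where $\nu>2$ and $\theta_{N,T}$ is the error of a nonparametric first stage. This leaves three difficulties. First, no bandwidth brings $v_{N,T}$ below the order $\min(N,T)^{-2/(q+2)}$. Second, the covariates must be stationary, with smooth densities. Third, no lower bound indicates which of these losses are necessary.

This paper addresses all three points. In the setting of FT's theorem, we replace $v_{N,T}$ by $1/N+1/T$ (Theorem 1). For nonstationary and cross-sectionally dependent covariates, we obtain $1/N+1/T+T^{-2\beta/q}$ when $2\beta\ne q$ (Theorem 3). Thus the parametric rate survives when $\beta>q/2$, although no individual loading map can be learned at that rate. Each of the three terms is unavoidable (Theorem 4).

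Two earlier ideas are used. Bates et al. (2013) showed that PCA tolerates weakly dependent fluctuations of the loadings around constant values. Theorem 1 reduces FT's model to a situation of that kind, by localizing on a window that does not shrink. This reduction fails under common shocks, and we restore it by reweighting. Weights that make a sampling pattern look uniform were used for matrix completion by Cheng and Ge (2018) and Wang et al. (2021). Here, a whole Hölder ball has to be balanced for every individual, and the main technical step is a bound on the attainable imbalance (Lemma 2).

Section 2 presents the model, Section 3 the estimators and Section 4 the results. Section 5 concludes. The proofs are in the appendices.

## 2. Model specification

We observe $X_{it}\in\mathbb R$, $Z_{it}\in\mathbb R^q$ and $G_t\in\mathbb R^p$ for $i\le N$ and $t\le T$. FT's model is

$$X_{it}=B_i(Z_{it})^\top F_t+C_i(Z_{it})^\top G_t+\varepsilon_{it},\qquad \mathbb E[\varepsilon_{it}\mid F_t,G_t,Z_{it}]=0. \tag{2.1}$$

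The factors $F_t\in\mathbb R^r$ are latent, and the maps $B_i$ and $C_i$ are unknown. The integers $r\ge1$, $q\ge 1$ and $p\ge0$ are fixed and known. Put $H_t=(F_t^\top,G_t^\top)^\top$ and $A_i=(B_i^\top,C_i^\top)^\top$. Let $\mathbf F$ and $\mathbf G$ have rows $F_t^\top$ and $G_t^\top$, and let $\mathbf Z$ collect all covariates.

A linear function of $G_t$ can be moved between the first two terms of (2.1), so an orthogonality condition is needed. Let $\tilde{\mathbf G}$ be $\mathbf G$ with centered columns, except that $\tilde{\mathbf G}=\mathbf G$ when $G_t$ contains an intercept. We will require $\tilde{\mathbf G}^\top\mathbf F/T$ to be small. This is the sample form of $\mathrm{Cov}(F_t,G_t)=0$, together with $\mathbb E F_t=0$ when there is an intercept.

The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. On $\mathbb R^T$, set $\langle x,y\rangle_T=x^\top y/T$, with norm $\|\cdot\|_T$, and let $\Pi$ subtract the time average. The symbol $\lesssim$ hides constants that do not depend on $(N,T)$.

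## 3. Estimation strategy

### 3.1. Weighted principal components

Fix a cube $Q\subset\mathbb R^q$. A *weight array* is a family $\omega=(\omega_{it})$ of nonnegative numbers with $\omega_{it}=0$ whenever $Z_{it}\notin Q$. Let $Y$ be the $T\times N$ matrix with entries $\omega_{it}X_{it}$. Put

$$L=(\tilde{\mathbf G}^\top\tilde{\mathbf G})^{-1}\tilde{\mathbf G}^\top,\qquad P=I_T-\mathbf GL,$$

with $P=I_T$ if $p=0$. Note that $P\mathbf G=0$. The estimator $\widehat{\mathbf F}=[\widehat F_1,\dots,\widehat F_T]^\top$ is $\sqrt T$ times the matrix of the $r$ leading left singular vectors of $PY$. The maps $C_i$ are not estimated beforehand.

### 3.2. Choice of the weights

The *window weights* are $\omega_{it}=\mathbf 1(Z_{it}\in Q)$. They are not suitable under common shocks. For instance, let $B_i(x)=1+x$ and $Z_{it}\in Q=[0,1]$, and suppose the covariates have mean $v_t$ given the shocks and the factors. The latent common component then has conditional mean $(1+v_t)F_t$, and PCA targets the wrong series.

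For this case, let $J$ be the largest integer with $2^{Jq}\le T$. For $0\le j\le J$, let $\mathcal D_j$ be the dyadic partition of $Q$ into $D_j=2^{jq}$ cubes. For a cube $c$ with center $x_c$ and side $s_c$, and a multi-index $\alpha$ with $|\alpha|\le\ell:=\lfloor q/2\rfloor$, put

$$\phi_{c,\alpha}(x)=\mathbf 1(x\in c)\,\big((x-x_c)/s_c\big)^\alpha .$$

The imbalance at level $j$ is

$$\Delta_{j,\alpha}(\omega)=\max_{|\theta_{ic}|\le1}\Big\|\Pi\Big(\frac1N\sum_{i=1}^N\sum_{c\in\mathcal D_j}\theta_{ic}\,\omega_{it}\,\phi_{c,\alpha}(Z_{it})\Big)_{t\le T}\Big\|_T .$$

Set $\bar\omega_i=T^{-1}\sum_t\omega_{it}$, $\|\omega\|_\infty=\max_{i,t}\omega_{it}$, $\tau_j=1+\min(j,J-j)$ and

$$\sigma^2(D)=\frac1N+\frac DT+\min\Big(\frac DN,\frac{D^2}T,\frac{\ln T}N\Big).$$

Consider the convex criterion

$$\mathcal L(\omega)=\|\omega\|_\infty^2+\frac TN\sum_{i=1}^N(\bar\omega_i-1)^2+\sum_{j=0}^J\sum_{|\alpha|\le\ell}\frac{\Delta_{j,\alpha}(\omega)^2}{\tau_j^2\,\sigma^2(D_j)}. \tag{3.1}$$

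*Balancing weights* are any $\mathbf Z$-measurable weight array $\widehat\omega$ with $\mathcal L(\widehat\omega)\le2\inf\mathcal L$. Apart from $Q$, they involve no tuning parameter.

**Remark 1.** Balancing weights can be computed by a semidefinite program of size polynomial in $(N,T)$. Indeed, $\Delta_{j,\alpha}^2=\max_{\|\theta\|_\infty\le1}\|W\theta\|^2$ for a matrix $W$ that is linear in $\omega$. By Nesterov (1998), the least trace of a diagonal matrix $S\succeq W^\top W$ lies between this maximum and $\pi/2$ times it. The constraint on $(S,\omega)$ is a linear matrix inequality, by Schur complementation.

### 3.3. The loadings

Fix an individual $i$ and an interior point $z$ of $Q$. Let $w_t=h^{-q}K((Z_{it}-z)/h)$, where $K$ is a compactly supported probability density and $h\to0$. Compute $\widehat{\mathbf F}$ without individual $i$. Define $(\widehat B_i(z),\widehat C_i(z))$ by least squares of $X_{it}$ on $(\widehat F_t,G_t)$ with weights $w_t$. The infeasible version that uses the true $F_t$ is denoted $(\widetilde B_i(z),\widetilde C_i(z))$.

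## 4. Asymptotic results

Both $N$ and $T$ tend to infinity, at arbitrary relative speeds. The model may change with $(N,T)$, while $Q$ and the constants $M\ge1$ and $\kappa\in(0,1]$ stay fixed.

### 4.1. Technical assumptions

**Assumption 1.** We have $\max_t\mathbb E\|H_t\|^4\le M$ and $\max_i\sup_{x\in Q}\|A_i(x)\|\le M$. The inverses of $\mathbf F^\top\mathbf F/T$ and $\tilde{\mathbf G}^\top\tilde{\mathbf G}/T$ are $O_P(1)$, and $\tilde{\mathbf G}^\top\mathbf F/T=O_P(T^{-1/2})$.

**Definition 1.** A sequence $(Z_t)_{t\le T}$ has *short memory* if

$$\max_t\sum_{s=1}^T\ \sup_{|f|,|g|\le1}\big|\mathrm{Cov}\big(f(Z_t),g(Z_s)\big)\big|\le M.$$

Summable $\alpha$-mixing coefficients are sufficient. For $v\in\mathbb R^T$ and $|f_t|\le1$, short memory gives

$$\mathrm{Var}\Big(\frac1T\sum_tv_tf_t(Z_t)\Big)\le\frac MT\|v\|_T^2. \tag{4.1}$$

**Assumption 2.** For all $(t,s)$, the pairs $(Z_{it},Z_{is})$ are independent across $i$. Each path $(Z_{it})_t$ has short memory, and the law of $Z_{it}$ does not depend on $t$. The vectors $\lambda_i=\mathbb E[\mathbf 1(Z_{it}\in Q)B_i(Z_{it})]$ satisfy $N^{-1}\sum_i\lambda_i\lambda_i^\top\succeq\kappa I_r$.

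**Assumption 3.** Put $e_{it}=\mathbf 1(Z_{it}\in Q)\varepsilon_{it}$. For every $t$,

$$\max_s\sum_{i,k}\mathbb E\big|\mathbb E[e_{it}e_{kt}\mid Z_{is},Z_{ks}]\big|\le MN,\qquad \sum_s\sum_{i,k}\big|\mathbb E[e_{it}e_{kt}e_{is}e_{ks}]\big|\le MN(N+T).$$

The loadings may be discontinuous and the covariates may be discrete. Independence between covariates and factors is not assumed.

### 4.2. Consistency at the parametric rate

**Theorem 1 (Window weights).** *Let Assumptions 1–3 hold and use the window weights. There is a random $r\times r$ matrix $\widehat\pi$, with $\widehat\pi$ and $\widehat\pi^{-1}$ both $O_P(1)$, such that*

$$\frac1T\sum_{t=1}^T\|\widehat F_t-\widehat\pi^\top F_t\|^2=O_P\Big(\frac1N+\frac1T\Big).$$

*Moreover, $\|\widehat F_t-\widehat\pi^\top F_t\|^2=O_P(1/N+1/T)$ for every $t$.*

The next result compares these hypotheses with those of FT.

**Proposition 2.** *Suppose the hypotheses of FT's Theorem 1 hold, with their local bounds valid on a fixed neighborhood of their reference point $z$. Let $Q$ be a sufficiently small fixed cube centered at $z$.*

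*(i) For large $N$, Assumptions 2 and 3 hold, as do the parts of Assumption 1 that involve only $F_t$ and $B_i$.*

*(ii) Replace $X_{it}$ by FT's first-stage residual $X_{it}-\widehat C_i(Z_{it})^\top G_t$, and $P$ by $I_T$. Without any further condition, both conclusions of Theorem 1 hold at the rate $1/N+1/T+\theta_{N,T}^2$.*

The remaining parts of Assumption 1 replace FT's assumption on the first stage and remove $\theta_{N,T}$.

**Remark 2.** FT impose $\mathrm{Cov}(F_t,G_t\mid Z_{it})=0$ for all $i\ge1$. With independent covariates, this implies $\mathrm{Cov}(F_t,G_t)=0$. Indeed, the latter covariance then equals that of $\mathbb E[F_t\mid Z_{it}]$ and $\mathbb E[G_t\mid Z_{it}]$. By Bessel's inequality, the variance of $\mathbb E[F_t\mid Z_{it}]$ tends to zero as $i\to\infty$.

### 4.3. Cross-sectionally dependent and nonstationary covariates

**Assumption 4.** There is a $\sigma$-field $\mathcal V$ such that, almost surely, the conditional law of $\mathbf Z$ given $\mathcal V$ has two properties.

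(a) The paths $(Z_{it})_t$ are independent across $i$ and have short memory.

(b) For each $i$, there is a probability measure $\mu_i$ on $Q$ such that the law of $Z_{it}$ is at least $\kappa\mu_i$ for all $t$.

Neither $\mathcal V$ nor $\mu_i$ is known. As an example, take $Z_{it}=v_{it}+u_{it}$, where the paths $(u_{it})_t$ are independent copies of a nondegenerate stationary Gaussian VAR(1), independent of $(v_{it})$. Then $(v_{it})$ can be any uniformly bounded random array. It may contain trends, breaks or functions of the factors.

**Assumption 5.** Let $\beta>0$ and $k=\lceil\beta\rceil-1$. On $Q$, each coordinate of each $A_i$ has derivatives up to order $k$ bounded by $M$, and those of order $k$ are $(\beta-k)$-Hölder with constant $M$. Moreover, $N^{-1}\sum_ib_ib_i^\top\succeq\kappa I_r$ whenever each $b_i$ lies in the convex hull of $B_i(Q)$.

The rank condition holds on a small cube around any $z$ with $N^{-1}\sum_iB_i(z)B_i(z)^\top\succeq4\kappa I_r$.

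**Assumption 6.** For every $t$,

$$\sum_{i,k}\mathbb E\big|\mathbb E[e_{it}e_{kt}\mid\mathbf Z]\big|\le MN,\qquad \sum_s\sum_{i,k}\mathbb E\big|\mathbb E[e_{it}e_{kt}e_{is}e_{ks}\mid\mathbf Z]\big|\le MN(N+T).$$

Define

$$\rho_T=\begin{cases}T^{-1}&\text{if }2\beta>q,\\ T^{-1}\ln^3T&\text{if }2\beta=q,\\ T^{-2\beta/q}&\text{if }2\beta<q.\end{cases}$$

**Theorem 3 (Balancing weights).** *Let Assumptions 1 and 4–6 hold and use balancing weights. Let $m_T\ge1$ be deterministic, with $\max_t\|H_t\|=O_P(m_T)$ and $m_T^2(1/N+\rho_T)\to0$. There is a matrix $\widehat\pi$, with $\widehat\pi$ and $\widehat\pi^{-1}$ both $O_P(1)$, such that*

$$\frac1T\sum_{t=1}^T\|\widehat F_t-\widehat\pi^\top F_t\|^2=O_P\Big(m_T^2\Big(\frac1N+\rho_T\Big)\Big).$$

For bounded factors, $m_T=1$. Under exponential-type tails, $m_T$ is a power of $\ln T$.

FT's Corollary 5 treats conditionally independent covariates at the rate $v_{N,T}$, with twice differentiable loadings. For $\beta=2$ and bounded factors, Theorem 3 gives $1/N+1/T$ if $q\le3$, and $1/N+T^{-4/q}$ if $q\ge5$. These two sets of hypotheses are not nested. We drop stationarity, the existence of densities and FT's condition that densities and loadings be uncorrelated across individuals. In exchange, we mainly require the uniform overlap (b), conditional independence of whole paths, and error bounds given all covariates.

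### 4.4. Lower bounds

An estimator is any $T\times r$ matrix computed from the data. Its loss is

$$d(\widehat{\mathbf F},\mathbf F)=\min_{R\in\mathbb R^{r\times r}}\frac1T\|\widehat{\mathbf F}R-\mathbf F\|_F^2.$$

Since $\widehat\pi^{-1}=O_P(1)$, Theorems 1 and 3 bound this loss along every admissible sequence of models.

**Theorem 4 (Minimax lower bounds).** *There are constants $c,\kappa,M>0$, depending only on $(r,p,q,\beta,Q)$, such that the following holds for every sequence of estimators.*

*(i) Along some sequence of models with bounded factors and i.i.d. standard Gaussian errors that satisfies Assumptions 1–6,*

$$\liminf\ \mathbb P\Big(d(\widehat{\mathbf F},\mathbf F)\ge c\Big(\frac1N+\frac{\mathbf 1(p\ge1)}T\Big)\Big)\ge\frac14.$$

*(ii) Along some sequence of models with bounded factors that satisfies Assumptions 1 and 4–6,*

$$\liminf\ \mathbb P\big(d(\widehat{\mathbf F},\mathbf F)\ge cT^{-2\beta/q}\big)\ge\frac14.$$

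Hence, for $p\ge1$, the rate of Theorem 1 is optimal. So is that of Theorem 3 for bounded factors, up to $\ln^3T$ when $2\beta=q$. In particular, the smoothness threshold $q/2$ cannot be lowered.

### 4.5. Consistency of the loadings

**Corollary 5.** *Suppose Theorem 1 or Theorem 3 applies to the panel without individual $i$, and denote its rate by $\delta^2$. Suppose that $A_i$ is bounded by $M$ on $Q$ and that, given the factors and the data of the other individuals, each $Z_{it}$ has a density at most $M$ on $Q$. If $(T^{-1}\sum_tw_tH_tH_t^\top)^{-1}$ and $T^{-1}\sum_tw_t\varepsilon_{it}^2$ are $O_P(1)$, then*

$$\|\widehat\pi\widehat B_i(z)-\widetilde B_i(z)\|^2+\|\widehat C_i(z)-\widetilde C_i(z)\|^2=O_P(\delta^2).$$

In the setting of Theorem 1, whenever the infeasible estimator has its usual squared rate $T^{-4/(4+q)}$, the feasible one has rate $T^{-4/(4+q)}+1/N$. The corresponding bound in FT's Theorem 2 is $v_{N,T}/h^q$, which can vanish only if $q\le3$.

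## 5. Conclusion

Individual nonparametric loadings do not slow down the estimation of the latent factors when the covariates are stationary and independent across individuals. Under common shocks, the cost is $T^{-2\beta/q}$, which is negligible when $\beta>q/2$.

Some questions remain. Theorem 3 controls the average error only, and we do not know whether its factors $m_T^2$ and $\ln^3T$ are needed. The term $1/T$ is not claimed to be optimal when $p=0$. The covariates in Theorem 4(ii) have gaps in their support and dependence of order $1/T$ at all lags, so narrower classes may allow faster rates. Finally, the program of Remark 1 is large, and its numerical performance has not been studied here.

## References

Bai, J., Ng, S., 2002. Determining the number of factors in approximate factor models. Econometrica 70, 191–221.

Bai, J., Ng, S., 2020. Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

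Bates, B.J., Plagborg-Møller, M., Stock, J.H., Watson, M.W., 2013. Consistent factor estimation in dynamic factor models with structural instability. Journal of Econometrics 177, 289–304.

Bourgain, J., Tzafriri, L., 1987. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel Journal of Mathematics 57, 137–224.

Chen, Q., 2022. A unified framework for estimation of high-dimensional conditional factor models. arXiv:2209.00391.

Chen, Q., Roussanov, N., Wang, X., 2021. Semiparametric conditional factor models in asset pricing. arXiv:2112.07121.

Cheng, Y., Ge, R., 2018. Non-convex matrix completion against a semi-random adversary. arXiv:1803.10846.

Connor, G., Hagmann, M., Linton, O., 2012. Efficient semiparametric estimation of the Fama–French model and extensions. Econometrica 80, 713–754.

Dudley, R.M., 1969. The speed of mean Glivenko–Cantelli convergence. Annals of Mathematical Statistics 40, 40–50.

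Fan, J., Liao, Y., Wang, W., 2016. Projected principal component analysis in factor models. Annals of Statistics 44, 219–254.

Fermanian, J.-D., Thelot, L. Semiparametric panel data models with observable and latent factors. Manuscript.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Nesterov, Y., 1998. Semidefinite relaxation and nonconvex quadratic optimization. Optimization Methods and Software 9, 141–160.

Pelger, M., Xiong, R., 2022. State-varying factor models of large dimensions. Journal of Business & Economic Statistics 40, 1315–1333.

Tropp, J.A., 2015. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning 8, 1–230.

Wang, J., Wong, R.K.W., Mao, X., Chan, K.C.G., 2021. Matrix completion with model-free weighting. arXiv:2106.05850.

## Appendix A. Proofs of the upper bounds

For both choices of weights, we write $Y=\mathbf F\Lambda^\top+\mathbf G\Gamma^\top+E$, where $E$ has rows $E_t^\top$. For a deterministic $\delta\to0$ with $\delta\ge T^{-1/2}$, we check that

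$$\frac{\|\Lambda\|^2}N+\Big\|\Big(\frac{\Lambda^\top\Lambda}N\Big)^{-1}\Big\|=O_P(1),\qquad \frac{\|E\Lambda\|}{N\sqrt T}+\frac{\|E\|^2}{NT}=O_P(\delta). \tag{A.1}$$

For the bound at date $t$, we also check that

$$\frac{\|E_t\|^2}N=O_P(1),\qquad \frac{\|\Lambda^\top E_t\|}N+\frac1{NT}\sum_s(1+\|H_s\|)\,|E_s^\top E_t|=O_P(\delta). \tag{A.2}$$

Lemma 1 below turns these conditions into the squared rate $\delta^2$.

**Proof of Theorem 1.** Let $\delta^2=1/N+1/T$. Let $\bar A_i=\mathbb E[\omega_{it}A_i(Z_{it})]$, which does not depend on $t$, and let $[\Lambda,\Gamma]$ have rows $\bar A_i^\top$. The conditions on $\Lambda$ follow from Assumptions 1 and 2. Put $\xi_{it}=\omega_{it}A_i(Z_{it})-\bar A_i$. Then $E=E'+E''$, with $E'_{ti}=\xi_{it}^\top H_t$ and $E''_{ti}=e_{it}$.

The $\xi_{it}$ are bounded, centered and independent across $i$, so $\mathbb E\|N^{-1}\sum_i\lambda_i\xi_{it}^\top\|^4\lesssim N^{-2}$. The Cauchy–Schwarz inequality and Assumption 3 give, uniformly in $t$,

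$$\mathbb E\|\Lambda^\top E_t/N\|^2\lesssim 1/N,\qquad \mathbb E\|E_t\|^2\lesssim N.$$

Averaging the first bound over $t$ controls $\|E\Lambda\|$.

Let $\Xi_{ts}=N^{-1}\sum_i\xi_{it}\xi_{is}^\top$. Short memory and independence across $i$ give, respectively,

$$\max_t\sum_s\|\mathbb E\Xi_{ts}\|^2\lesssim1,\qquad \max_{t,s}\mathbb E\|\Xi_{ts}-\mathbb E\Xi_{ts}\|^4\lesssim N^{-2}. \tag{A.3}$$

Since $\|E'\|^4\le\|E'E'^\top\|_F^2$,

$$\begin{aligned}\frac{\|E'\|^4}{(NT)^2}&\le\frac1{T^2}\sum_{t,s}\|H_t\|^2\|H_s\|^2\|\Xi_{ts}\|^2\\&\lesssim\Big(\frac1T\sum_t\|H_t\|^4\Big)\Big\{\frac1T+\Big(\frac1{T^2}\sum_{t,s}\|\Xi_{ts}-\mathbb E\Xi_{ts}\|^4\Big)^{1/2}\Big\}=O_P(\delta^2).\end{aligned}$$

We used $2\|H_t\|^2\|H_s\|^2\le\|H_t\|^4+\|H_s\|^4$ for the mean of $\Xi_{ts}$, and Cauchy–Schwarz for its centered part. Assumption 3 gives $\mathbb E\|E''E''^\top\|_F^2/(NT)^2\le M\delta^2$. This proves (A.1).

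It remains to bound the last term of (A.2). We have $|E_s^\top E_t|/N\le(1+\|H_s\|)(1+\|H_t\|)\psi_{ts}$, where

$$\psi_{ts}=\|\Xi_{ts}\|+\Big\|\frac1N\sum_i\xi_{it}e_{is}\Big\|+\Big\|\frac1N\sum_i\xi_{is}e_{it}\Big\|+\Big|\frac1N\sum_ie_{it}e_{is}\Big|.$$

The two middle terms have second moments $O(1/N)$, by the first part of Assumption 3. With (A.3) and the second part of that assumption, we get $T^{-1}\sum_s\mathbb E\psi_{ts}^2\lesssim\delta^2$. The term to be bounded is therefore at most

$$(1+\|H_t\|)\Big(\frac1T\sum_s(1+\|H_s\|)^4\Big)^{1/2}\Big(\frac1T\sum_s\psi_{ts}^2\Big)^{1/2}=O_P(\delta).\qquad\square$$

**Proof of Proposition 2.** Numbers prefixed by FT refer to that paper.

(i) The conditions on $F_t$ and $B_i$ follow from FT-Assumptions 3, 4 and 7. Stationarity, short memory and independence of the pairs follow from FT-Assumptions 5 and 6.

Consider Assumption 3. By FT-(4.1), the terms with $i\ne k$ in the first sum vanish. In the second sum, they are covariances. By FT-(4.7) and Davydov's inequality, they are $O(\alpha_{|t-s|}^{1-2/\nu})$ for $s\ne t$ and $O(1)$ for $s=t$, where the mixing coefficients $\alpha_s$ decay exponentially. They thus contribute $O(N^2)$. The terms with $i=k$ contribute $O(N)$ and $O(NT)$ respectively, by FT-Assumption 7.

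For the rank condition, let $a$ be the side of $Q$, and let $f_{i,s}$ be the density of $(Z_{it},Z_{i,t+s})$. For $s\ge1$, put

$$S_s=\frac1N\sum_i\mathbb E\big[\omega_{it}\omega_{i,t+s}B_i(Z_{it})B_i(Z_{i,t+s})^\top\big].$$

By FT-(4.4), FT-(4.5) and FT-Assumption 3, for large $N$,

$$a^{-2q}S_s=\frac1N\sum_if_{i,s}(z,z)B_i(z)B_i(z)^\top+O(a),$$

with a constant independent of $s$. By FT-Assumptions 3 and 9 and FT-(4.2), the average on the right tends to a positive definite matrix that does not depend on $s$. Mixing gives $S_s=N^{-1}\sum_i\lambda_i\lambda_i^\top+O(\alpha_s)$. Choose $a$ small, then $s$ large, and let $N\to\infty$.

(ii) By (i), the proof of Theorem 1 applies with $p=0$ to $X_{it}-C_i(Z_{it})^\top G_t$. Using the estimated residuals adds to $E$ a matrix whose $(t,i)$ entry is at most $O_P(\theta_{N,T})\|G_t\|$ in absolute value, uniformly in $(t,i)$. Its Frobenius norm is $O_P(\theta_{N,T}\sqrt{NT})$, and its row $t$ has norm $O_P(\theta_{N,T}\sqrt N)$. By Cauchy–Schwarz, (A.1) and (A.2) hold with $\delta^2=1/N+1/T+\theta_{N,T}^2$. $\square$

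**Proof of Theorem 3.**

*Study of the weights.* Work under the conditional law given $\mathcal V$. Let $g_{it}$ be the density of $\mu_i$ with respect to the law of $Z_{it}$, chosen with values in $[0,1/\kappa]$ and zero outside $Q$. Put $\omega^*_{it}=g_{it}(Z_{it})$. Then $\mathbb E\omega^*_{it}=1$, and (4.1) gives $\mathbb E(\bar\omega^*_i-1)^2\le M/(\kappa^2T)$.

Fix $(j,\alpha)$. For $c\in\mathcal D_j$, define the centered vector $x_{ic}\in\mathbb R^T$ by

$$x_{ic}(t)=\frac\kappa2\Big(\omega^*_{it}\phi_{c,\alpha}(Z_{it})-\int\phi_{c,\alpha}\,d\mu_i\Big).$$

The cubes are disjoint, so $\sum_c|x_{ic}(t)|\le1$. For any signs $\epsilon_c$, we may therefore apply (4.1) to $\sum_c\epsilon_cx_{ic}(t)$, which is a function of $Z_{it}$. Averaging over the signs gives

$$\sum_c\mathbb E\langle x_{ic},v\rangle_T^2\le M\|v\|_T^2/T.$$

The map $\Pi$ is a contraction and annihilates constants. Lemma 2 thus yields $\mathbb E\Delta_{j,\alpha}(\omega^*)^2\lesssim\sigma^2(D_j)$. Since $\sum_j\tau_j^{-2}\le4$, we obtain $\mathbb E\mathcal L(\widehat\omega)\le2\mathbb E\mathcal L(\omega^*)\lesssim1$. The constant is deterministic, so unconditionally

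$$\mathcal L(\widehat\omega)=O_P(1). \tag{A.4}$$

*Study of $\Lambda$.* Let $\delta^2=m_T^2(1/N+\rho_T)$. Let $[\Lambda,\Gamma]$ have rows $\bar A_i^\top$, where now $\bar A_i=T^{-1}\sum_t\widehat\omega_{it}A_i(Z_{it})$. The entries of $\Lambda$ are bounded by $M\|\widehat\omega\|_\infty=O_P(1)$. Row $i$ of $\Lambda$ is the time average of $\widehat\omega_{it}$ times a point $b_i$ of the convex hull of $B_i(Q)$. By (A.4), $\Lambda$ is within $O_P(\sqrt{N/T})$, in Frobenius norm, of the matrix with rows $b_i^\top$. Assumption 5 gives the first part of (A.1).

Put $\xi_{it}=\widehat\omega_{it}A_i(Z_{it})-\bar A_i$. Then $E=E'+E''$, with $E'_{ti}=\xi_{it}^\top H_t$ and $E''_{ti}=\widehat\omega_{it}e_{it}$.

*Study of $E'$.* For $a\in[-1,1]^N$, apply Lemma 3 to each coordinate of the maps $a_iA_i$. This gives

$$R:=\max_{a\in[-1,1]^N}\frac{\|E'a\|_T}N\lesssim\max_t\|H_t\|\,\sqrt{\mathcal L(\widehat\omega)(1/N+\rho_T)}=O_P(\delta).$$

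Hence $\|E'\Lambda\|/(N\sqrt T)\lesssim\|\widehat\omega\|_\infty R=O_P(\delta)$. The columns $E'_{\cdot i}$ satisfy

$$\max_i\|E'_{\cdot i}\|_T\lesssim\|\widehat\omega\|_\infty\Big(\frac1T\sum_t\|H_t\|^2\Big)^{1/2}=O_P(1).$$

Choosing $a_i$ as the sign of $\langle E'_{\cdot i},v\rangle_T$ shows that $N^{-1}\sum_i|\langle E'_{\cdot i},v\rangle_T|\le R\|v\|_T$. Therefore

$$\frac{\|E'\|^2}{NT}=\sup_{\|v\|_T=1}\frac1N\sum_i\langle E'_{\cdot i},v\rangle_T^2\le R\max_i\|E'_{\cdot i}\|_T=O_P(\delta).$$

*Study of $E''$.* Both $\widehat\omega$ and $\Lambda$ are functions of $\mathbf Z$. Expand the squares in

$$\frac{\|E''\Lambda\|_F^2}{N^2T}+\frac{\|E''E''^\top\|_F^2}{(NT)^2}.$$

By Assumption 6, the conditional expectation of this quantity given $\mathbf Z$ is at most $\|\widehat\omega\|_\infty^4$ times a random variable with mean $O(1/N+1/T)$. By (A.4) and Markov's inequality, the quantity is $O_P(\delta^2)$. This completes the proof of (A.1). $\square$

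**Proof of Corollary 5.** The vectors $d_t=(\widehat\pi^\top)^{-1}\widehat F_t-F_t$ are functions of the factors and of the other individuals' data. Given these variables, $w_t$ has mean at most $M$ for small $h$. The conditional Markov inequality gives

$$\frac1T\sum_tw_t\|d_t\|^2=O_P(\delta^2),\qquad \frac1T\sum_tw_t\|H_t\|^2=O_P(1).$$

Hence $T^{-1}\sum_tw_tX_{it}^2=O_P(1)$ too. The vector $(\widehat\pi\widehat B_i(z),\widehat C_i(z))$ is the weighted least squares coefficient on $(F_t+d_t,G_t)$. By Cauchy–Schwarz, its Gram matrix and cross-moment vector differ by $O_P(\delta)$ from those of the infeasible regression. The inverse Gram matrix and the cross-moment vector of the latter are $O_P(1)$, and the result follows. $\square$

The first lemma adapts the matrix-norm argument of Bai and Ng (2020).

**Lemma 1.** *Under Assumption 1 and (A.1), there is a matrix $\widehat\pi$ such that $\widehat\pi$ and $\widehat\pi^{-1}$ are $O_P(1)$ and $\|\widehat{\mathbf F}-\mathbf F\widehat\pi\|_F=O_P(\sqrt T\delta)$. If (A.2) also holds, then $\|\widehat F_t-\widehat\pi^\top F_t\|=O_P(\delta)$.*

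*Proof.* Assumption 1 gives $\|P\|=O_P(1)$ and $\|L\|+\|L\mathbf F\|=O_P(T^{-1/2})$. Thus

$$PY=P(\mathbf F\Lambda^\top+E)=\mathbf F\Lambda^\top-\mathbf GL\mathbf F\Lambda^\top+PE,$$

where the last two terms have norm $o_P(\sqrt{NT})$. Let $V$ be the diagonal matrix of the $r$ largest eigenvalues of $PYY^\top P^\top/(NT)$. Weyl's inequality gives $V^{-1}=O_P(1)$. Define

$$\widehat\Lambda=\frac{(PY)^\top\widehat{\mathbf F}}T,\qquad \widehat\pi=\frac{\Lambda^\top\widehat\Lambda V^{-1}}N,\qquad U=\frac{E\widehat\Lambda V^{-1}}N=\frac{(E\Lambda\mathbf F^\top+EE^\top)P^\top\widehat{\mathbf F}V^{-1}}{NT}.$$

Then $\|\widehat\Lambda\|=O_P(\sqrt N)$, $\widehat\pi=O_P(1)$ and $\|U\|=O_P(\sqrt T\delta)$. The eigenvector equation reads $\widehat{\mathbf F}=P(\mathbf F\widehat\pi+U)$, so

$$\widehat{\mathbf F}-\mathbf F\widehat\pi=U-\mathbf GL(\mathbf F\widehat\pi+U),\qquad L(\mathbf F\widehat\pi+U)=O_P(\delta). \tag{A.5}$$

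These matrices have $r$ columns, so the Frobenius bound follows. Since $\widehat{\mathbf F}^\top\widehat{\mathbf F}=TI_r$, the least singular value of $\mathbf F\widehat\pi$ is $\sqrt T(1+o_P(1))$. As $\|\mathbf F\|=O_P(\sqrt T)$, this gives $\widehat\pi^{-1}=O_P(1)$.

By (A.5), the last assertion only requires a bound on row $t$ of $U$. Its first part is $O_P(\|\Lambda^\top E_t\|/N)$. For its second part, write

$$P^\top\widehat{\mathbf F}=\big\{\mathbf F\widehat\pi-\tilde{\mathbf G}(\tilde{\mathbf G}^\top\tilde{\mathbf G})^{-1}\mathbf G^\top\widehat{\mathbf F}\big\}+(\widehat{\mathbf F}-\mathbf F\widehat\pi).$$

Row $s$ of the matrix in braces has norm at most $O_P(1)(1+\|H_s\|)$, uniformly in $s$. Consequently,

$$\frac{\|E_t^\top E^\top P^\top\widehat{\mathbf F}\|}{NT}\le\frac{O_P(1)}{NT}\sum_s(1+\|H_s\|)|E_s^\top E_t|+\frac{\|E_t\|\,\|E\|}{NT}\,O_P(\sqrt T\delta)=O_P(\delta).\qquad\square$$

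**Lemma 2.** *Let $x_{ic}$, for $i\le N$ and $c\le D$, be random vectors in $\mathbb R^T$. Suppose the families $(x_{ic})_c$ are independent across $i$ and that, for all $i$, $t$ and deterministic $v$,*

$$\sum_c|x_{ic}(t)|\le1,\qquad \sum_c\mathbb E\langle x_{ic},v\rangle_T^2\le\frac MT\|v\|_T^2. \tag{A.6}$$

*Then $R=\max_{|\theta_{ic}|\le1}\|N^{-1}\sum_{i,c}\theta_{ic}x_{ic}\|_T$ satisfies $\mathbb ER^2\lesssim\sigma^2(D)$, with a constant depending only on $M$.*

*Proof.* For $I\subset\{1,\dots,N\}$ and a subspace $W\subset\mathbb R^T$, put

$$S(I,W)=\sup_{v\in W,\ \|v\|_T\le1}\ \frac1N\sum_{i\in I}\sum_c|\langle x_{ic},v\rangle_T|.$$

By duality, $R=S(\{1,\dots,N\},\mathbb R^T)$. We prove one bound for each term of the minimum in $\sigma^2(D)$.

*First bound.* Let $W$ be deterministic, with orthogonal projector $P_W$. For fixed $v$, the expression inside the supremum has mean at most $\sqrt{MD/T}$. We bound its centered part separately for each $c$. Let $\epsilon_i$ be independent uniform signs. Symmetrization costs a factor 2 in $L^2$, and removing the absolute values by the contraction principle costs another factor 2 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Hence

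$$\begin{aligned}\Big\|\sup_v\Big|\sum_{i\in I}\big(|\langle x_{ic},v\rangle_T|-\mathbb E|\langle x_{ic},v\rangle_T|\big)\Big|\Big\|_{L^2}&\le4\Big\|\sup_v\Big|\sum_{i\in I}\epsilon_i\langle x_{ic},v\rangle_T\Big|\Big\|_{L^2}\\&=4\Big(\sum_{i\in I}\mathbb E\|P_Wx_{ic}\|_T^2\Big)^{1/2}.\end{aligned}$$

The first part of (A.6) gives $\sum_c\|P_Wx_{ic}\|_T^2\le1$. The second part, applied to an orthonormal basis of $W$, gives $\sum_c\mathbb E\|P_Wx_{ic}\|_T^2\le M\dim(W)/T$. Summing over $c$ by Cauchy–Schwarz,

$$\|S(I,W)\|_{L^2}\le\sqrt{\frac{MD}T}+4\sqrt{\frac DN\min\Big(1,\frac{M\dim W}T\Big)}. \tag{A.7}$$

In particular, $\mathbb ER^2\lesssim D/T+D/N$.

*Second bound.* We decouple over subsets, as in Bourgain and Tzafriri (1987). For any admissible $\theta$, the vectors $y_i=\sum_c\theta_{ic}x_{ic}$ satisfy $\|y_i\|_T\le1$, and

$$\Big\|\frac1N\sum_iy_i\Big\|_T^2\le\frac1N+\frac4{2^N}\sum_{I}\Big\langle\frac1N\sum_{i\in I}y_i,\ \frac1N\sum_{k\notin I}y_k\Big\rangle_T .$$

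The second vector in the inner product lies in $W_I=\mathrm{span}\{x_{kc}:k\notin I,\ c\le D\}$, which has dimension at most $ND$. Its norm is at most $R_I=S(I^c,\mathbb R^T)\le R$. Thus

$$R^2\le\frac1N+\frac4{2^N}\sum_IR_I\,S(I,W_I).$$

Conditionally on the families with index outside $I$, both $R_I$ and $W_I$ are fixed. By (A.7), the conditional mean of $S(I,W_I)$ is at most $5D\sqrt{M/T}$. Therefore

$$\mathbb ER^2\le1/N+20D\sqrt{M/T}\,(\mathbb ER^2)^{1/2},$$

which gives $\mathbb ER^2\lesssim1/N+D^2/T$.

*Third bound.* Put $n_{ic}=D^{-1}+T^{-1}\sum_t|x_{ic}(t)|$, so that $\sum_cn_{ic}\le2$. Let $K_i=T^{-1}\sum_cx_{ic}x_{ic}^\top/n_{ic}$. By Cauchy–Schwarz and (A.6),

$$\langle v,K_iv\rangle_T=\sum_c\frac{\langle x_{ic},v\rangle_T^2}{n_{ic}}\le\frac1T\sum_t\sum_c|x_{ic}(t)|v_t^2\le\|v\|_T^2.$$

So $0\preceq K_i\preceq I_T$. Since $n_{ic}\ge1/D$, we also have $\mathbb EK_i\preceq(MD/T)I_T$. Cauchy–Schwarz with the weights $n_{ic}$ gives $R^2\le2\|\sum_iK_i\|/N$. For independent $T\times T$ matrices between $0$ and $I_T$, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that

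$$\mathbb E\Big\|\sum_iK_i\Big\|\le(\mathrm e-1)\Big\|\sum_i\mathbb EK_i\Big\|+\ln T.$$

Hence $\mathbb ER^2\lesssim D/T+(\ln T)/N$. $\square$

The last lemma uses a multiscale argument of the type introduced by Dudley (1969).

**Lemma 3.** *Let $g_1,\dots,g_N$ be real functions with the smoothness stated in Assumption 5. For every realization of $\mathbf Z$ and every weight array $\omega$,*

$$\Big\|\Pi\Big(\frac1N\sum_i\omega_{it}g_i(Z_{it})\Big)_{t\le T}\Big\|_T^2\lesssim\mathcal L(\omega)\Big(\frac1N+\rho_T\Big).$$

*Proof.* If $\beta>\ell+1$, replace it by $\ell+1$. This leaves $\rho_T$ unchanged, since $\ell+1>q/2$. Thus we may assume $k=\lceil\beta\rceil-1\le\ell$. Put $\gamma=\beta/q$.

On each cube of $\mathcal D_j$, let $g_{i,j}$ be the Taylor polynomial of $g_i$ of degree $k$ at the center. Set $g_{i,-1}=0$. Then $\sup_Q|g_i-g_{i,j}|\lesssim D_j^{-\gamma}$. On each $c\in\mathcal D_j$, the difference $g_{i,j}-g_{i,j-1}$ is a polynomial of degree at most $\ell$ and of size $O(D_j^{-\gamma})$. By rescaling and equivalence of norms, its coefficients on the $\phi_{c,\alpha}$ are $O(D_j^{-\gamma})$.

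Telescoping, the norm in the statement is at most a constant times

$$\sum_{j,\alpha}D_j^{-\gamma}\Delta_{j,\alpha}(\omega)+\|\omega\|_\infty D_J^{-\gamma}.$$

We have $D_J^{-2\gamma}\lesssim T^{-2\gamma}\lesssim\rho_T$. By Cauchy–Schwarz and (3.1), it remains to prove

$$\sum_{j=0}^JD_j^{-2\gamma}\tau_j^2\sigma^2(D_j)\lesssim1/N+\rho_T.$$

The term $1/N$ of $\sigma^2$ contributes $O(1/N)$, because $\tau_j\le1+j$.

The term $D_j/T$ contributes $T^{-1}\sum_jD_j^{1-2\gamma}\tau_j^2\lesssim\rho_T$. To see this, use $\tau_j\le1+j$ if $2\gamma\ge1$, and $\tau_j\le1+J-j$ otherwise.

Consider the minimum. If $2\gamma>1$, bound it by $D_j/N$, which contributes $O(1/N)$. If $2\gamma\le1$, split the levels into two groups. When $D_j^\gamma\ge\ln T$, bound the minimum by $(\ln T)/N\le D_j^\gamma/N$, which again contributes $O(1/N)$. At the other levels, bound it by $D_j^2/T$. Their contribution is

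$$O\big(T^{-1}(\ln T)^{2/\gamma-2}(\ln\ln T)^2\big)=O(\rho_T).\qquad\square$$

## Appendix B. Proof of the lower bounds

**Proof of Theorem 4.** Let $\iota_1,\dots,\iota_r$ be the canonical basis of $\mathbb R^r$, and let $b_i=\iota_k$ when $i\equiv k\pmod r$. We use the following mutually independent ingredients:

- vectors $F_t^0$ with i.i.d. coordinates of density $f(x)=\cos^2(\pi x/2)\mathbf 1(|x|\le1)$;
- vectors $G_t$ with i.i.d. uniform signs as coordinates, apart from a possible intercept;
- standard Gaussian errors $\varepsilon_{it}$.

Unless stated otherwise, $B_i=b_i$, $C_i=0$, and the $Z_{it}$ are i.i.d. uniform on $Q$ and independent of the rest. Assumptions 1–6 are immediate for the models in the first two constructions.

*A reduction.* Suppose two models are realized on one probability space. Suppose that, with probability at least $1/2$, they produce the same data and their factors satisfy

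$$\mathbf F'=\mathbf F+\eta\,u\,\iota_1^\top,\qquad u\in\mathbb R^T,\quad 0<\eta\le1.$$

Suppose also that the least singular value of $[\mathbf F,u]$ exceeds $c_0\sqrt T$ with probability tending to one.

The matrix $[\mathbf F,u]$ equals $[\mathbf F,\mathbf F'\iota_1]$ times a matrix of norm at most $3/\eta$. So the $(r+1)$-th singular value of $[\mathbf F,\mathbf F'\iota_1]$ is at least $c_0\eta\sqrt T/3$. The projection of this matrix on the column space of $\widehat{\mathbf F}$ has rank at most $r$. The Eckart–Young theorem then gives

$$d(\widehat{\mathbf F},\mathbf F)+d(\widehat{\mathbf F},\mathbf F')\ge c_0^2\eta^2/9.$$

In one of the two models, the loss is therefore at least $c_0^2\eta^2/18$ with probability at least $1/4-o(1)$.

In each construction below, the rows of $[\mathbf F,u]$ are i.i.d. and bounded, and their second moment matrix is uniformly positive definite for large $N$. The singular value condition follows from Chebyshev's inequality.

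*The term $1/N$.* Take $\eta=N^{-1/2}$ and $F_t=F_t^0+\eta\zeta_t\iota_1$, with independent uniform signs $\zeta_t$. Given the data and $(F_t^0)$, draw an independent copy $(\zeta'_t)$ from the conditional law of $(\zeta_t)$. Put $F'_t=F^0_t+\eta\zeta'_t\iota_1$. The joint law of $\mathbf F'$ and the data is that of $\mathbf F$ and the data, and $u_t=\zeta'_t-\zeta_t$.

Let $n$ be the number of indices with $b_i=\iota_1$, and put $a=\eta\sqrt n\le1$. Given $(F_t^0)$, a sufficient statistic for $\zeta_t$ is $W_t=a\zeta_t+\mathcal N(0,1)$. Hence the $u_t$ are i.i.d. and independent of $(F_t^0)$, and

$$\mathbb Eu_t^2=2\,\mathbb E[1-\tanh^2(aW_t)]$$

is bounded away from zero. The reduction applies.

*The term $1/T$, for $p\ge1$.* Take $\eta=1/(4\sqrt T)$, $F_t=F_t^0$ and $u_t=G_{t1}$. We have

$$\int\big(\sqrt{f(x\pm\eta)}-\sqrt{f(x)}\big)^2dx\le\eta^2\int\big((\sqrt f)'\big)^2\le4\eta^2.$$

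The squared Hellinger distance is subadditive over products, and the Hellinger distance dominates total variation. So the laws of $(\mathbf F+\eta u\iota_1^\top,\mathbf G)$ and $(\mathbf F,\mathbf G)$ are within total variation distance $1/2$. By maximal coupling, there is a copy $(\mathbf F',\mathbf G')$ of the second pair that equals the first pair with probability at least $1/2$.

The second model uses $(\mathbf F',\mathbf G')$, the same covariates and errors, and $C_i=(-\eta b_{i1},0,\dots,0)^\top$. The data coincide on the coupling event, and the reduction applies. Choosing the stronger of these two constructions for each $(N,T)$ proves (i).

*The term $T^{-2\beta/q}$.* Take $\eta=T^{-\beta/q}$ and $F_t=F_t^0$. Choose $2T$ disjoint congruent cubes $Q_k\subset Q$ with side of order $T^{-1/q}$. Let $Q_k^\circ$ be the concentric cube with half the side. Let $\varphi_k$ be rescaled copies of one smooth bump with values in $[0,1]$, supported inside $Q_k$ and equal to one on $Q_k^\circ$. For any signs, the derivatives of order $m$ of $\eta\sum_k\pm\varphi_k$ are $O(T^{(m-\beta)/q})$. These functions therefore have uniformly bounded $\beta$-Hölder norms.

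Draw i.i.d. common shocks $a_t$, uniform on $\{-1/2,1/2\}$. Given them, draw independent signs $\zeta_{it}$ with mean $a_t$. Independently for each $i$, draw a uniform bijection

$$\chi_i:\{1,\dots,T\}\times\{-1,1\}\to\{1,\dots,2T\}.$$

Draw $Z_{it}$ uniformly in $Q^\circ_{\chi_i(t,\zeta_{it})}$. Put $g_i=\sum_t(\varphi_{\chi_i(t,1)}-\varphi_{\chi_i(t,-1)})$, so that $g_i(Z_{it})=\zeta_{it}$. The observations are

$$X_{it}=b_i^\top F_t+\eta\,b_{i1}\zeta_{it}F_{t1}+\varepsilon_{it}.$$

They admit two descriptions.

In the first, condition on $(g_i)$. The factors are $F_t$ and the loadings are $B_i=b_i+\eta b_{i1}g_i\iota_1$. Assumptions 1, 5 and 6 hold for large $N$ and $T$. For Assumption 4, let $\mathcal V$ be generated by $(a_t)$. Given $\mathcal V$, the paths are independent across $i$. Each $Q_k^\circ$ has probability $(1\pm a_t)/(2T)\ge1/(4T)$, so (b) holds with $\kappa\le1/2$ and $\mu_i$ uniform on $\bigcup_kQ_k^\circ$. Two dates are dependent only because cubes of the same sign are drawn without replacement among $T$. Their joint law is thus within total variation distance $1/T$ of the product law, and short memory holds with constant 3.

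In the second description, the loadings are the constants $b_i$, and

$$F'_t=F_t+\eta a_tF_{t1}\iota_1,\qquad \varepsilon'_{it}=\varepsilon_{it}+\eta b_{i1}(\zeta_{it}-a_t)F_{t1}.$$

Without conditioning on $(g_i)$, the map $t\mapsto\chi_i(t,\zeta_{it})$ is a uniform injection, whatever the signs. So $\mathbf Z$ is independent of $(a,\zeta,\mathbf F,\mathbf G,\varepsilon)$, and Assumption 4 holds with trivial $\mathcal V$. Given $(\mathbf Z,\mathbf F,\mathbf G,a)$, the $\varepsilon'_{it}$ are independent and centered, with bounded fourth moments. Hence (2.1) and Assumptions 1, 5 and 6 hold as well.

The two descriptions share the same data, and $u_t=a_tF_{t1}$ is uncorrelated with $F_t$. The reduction applies. If it selects the second description, (ii) follows. If it selects the first, which is a finite mixture over $(g_i)$, then the probability of a large loss is at least as high for some fixed value of $(g_i)$. This proves (ii). $\square$
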